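# ORDER-OPTIMAL DEPENDENCE ON THE BLOCK LENGTHS IN WEIGHTED $\ell_{2,p}-\alpha\ell_{2,q}$ RECOVERY UNDER DANTZIG-BOUNDED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

For noise with $\|A^{\mathsf T}z\|_\infty\le\epsilon$, Liu and Wan bounded the $\ell_{2,q}$ error ($1\le q\le2$) of weighted $\ell_{2,p}-\alpha\ell_{2,q}$ minimization with a noise term of order $k^{1/q}\sqrt{\max_i d_i}\,\epsilon$, where $k$ is the block sparsity and the $d_i$ are the block lengths. We determine how far this term can be lowered for matrices whose block restricted isometry constant of order $2k$ is at most $\delta\le1/2$. For every partition, we find the minimax noise coefficient of the worst such matrix up to absolute constants. We find that of the best such matrix up to a factor $O(1/\delta)$, and up to absolute constants if $q=2$ or the lengths are equal. For $m$ blocks of length $d$, the best possible replacement for $\sqrt d$ has order $\sqrt{d/(1+\delta^2\min\{d,\ln(m/k)\})}$. The lower bound holds for every such matrix and every decoder, even when the support is known. Weighted $\ell_{2,p}-\alpha\ell_{2,q}$ minimization attains the upper bound on a layered random matrix, with constants depending on $\alpha,p,q$ and the relative size of the support estimate. For unequal lengths, i.i.d. Gaussian matrices can miss the optimal order.

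*Mathematics subject classification:* 94A12, 90C26, 60B20.

*Key words:* Compressed sensing, Block restricted isometry property, Dantzig selector, Minimax lower bound, Partial colouring, Quotient property.

## 1. Introduction

Compressed sensing estimates a structured signal $x\in\mathbb R^n$ from
$$y=Ax+z,\tag{1.1}$$
where $A\in\mathbb R^{N\times n}$ is known and $z$ is noise. Here $x$ consists of blocks $x[i]\in\mathbb R^{d_i}$ over $\mathcal I=\{d_1,\dots,d_m\}$, numbered so that
$$d_1\ge d_2\ge\dots\ge d_m .$$
We write $\|x\|_{2,r}$ for the $\ell_r$ (quasi-)norm of $(\|x[i]\|_2)_{i\le m}$. A vector with at most $k$ nonzero blocks is block $k$-sparse. Throughout, $1\le k\le m$ and $1\le q\le2$.

**Definition 1.1** ([4]). The block restricted isometry constant $\delta_{s|\mathcal I}$ of $A$ is the least $\delta$ such that $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all block $s$-sparse $x$.

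Bounds on this constant, called B-RIP conditions, guarantee recovery by $\ell_{2,1}$ minimization [4, 10]. Liu and Wan [11] gave such a condition for the objective
$$F(x)=\|x\|_{2,p,\mathrm w}^p-\alpha\|x\|_{2,q,\mathrm w}^p,\qquad \|x\|_{2,r,\mathrm w}^r=\sum_i\mathrm w_i^r\|x[i]\|_2^r,$$
whose weights encode prior support information. We need only the following part of their hypotheses.

**(H)** $(\alpha,p,q)\in[0,1]\times(0,1]\times[1,2]\setminus\{(1,1,1)\}$. All weights lie in $[0,1]$, and $\mathrm w_i=1$ outside a set $\tilde T$ with $|\tilde T|\le\rho k$.

For Dantzig selector (DS) noise $\|A^{\mathsf T}z\|_\infty\le\epsilon\le\varepsilon$, they studied
$$\min_{x'}\{F(x'):\|A^{\mathsf T}(y-Ax')\|_\infty\le\varepsilon\}.\tag{1.2}$$
Under their B-RIP condition, [11, Theorem 3.3] gives
$$\|\hat x-x\|_{2,q}\le\sqrt{d_1}\,C_3(\varepsilon+\epsilon)+C_4\|x_{-\max(k)}\|_{2,p,\mathrm w},\tag{1.3}$$
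where $x_{-\max(k)}$ is $x$ without its $k$ blocks of largest norm. The constant $C_3$ has order $k^{1/q}$ when the other parameters are fixed and their condition holds with a fixed margin.

For scalar blocks, the order $k^{1/q}$ is classical [1, 2]; see [6] for the $\ell_1-\alpha\ell_2$ Dantzig selector. Error bounds for procedures adapted to the blocks appear in [8, 12, 16]. The factor $\sqrt{d_1}$ arises because (1.2) combines a block objective with an entrywise constraint. The closest lower bound we know for this noise measure is that of Chen, Li, Tian and Zhu [3], which concerns scalar sparsity, $\ell_\infty$ error and Gaussian matrices. We know of no earlier determination of the optimal dependence on the block lengths.

To measure the possible improvement, define
$$K(A)=\inf_{\Delta}\ \sup\big\{\|\Delta(Ax+z)-x\|_{2,q}:\ x\text{ block $k$-sparse},\ \|A^{\mathsf T}z\|_\infty\le1\big\},\tag{1.4}$$
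where $\Delta$ ranges over all maps $\mathbb R^N\to\mathbb R^n$. In any estimate of the form (1.3), the coefficient of $\varepsilon+\epsilon$ is at least $K(A)/2$. Let $K^-(\delta)$ and $K^+(\delta)$ be the infimum and supremum of $K(A)$ over all matrices with $\delta_{2k|\mathcal I}\le\delta$, with any number of rows.

Put $D_i=d_i+\dots+d_k$ and $D=D_1$. For fixed $\delta\in(0,1/2]$, we prove that
$$K^-(\delta)\ \text{ has order }\ \Omega:=\Bigg[\sum_{i=1}^k\Bigg(1+\frac{d_i}{1+\ln\big(1+\frac{n-D}{D_i}\big)}\Bigg)^{q/2}\Bigg]^{1/q}.\tag{1.5}$$
We also determine $K^+(\delta)$. The logarithm in (1.5) comes from the columns outside the support, each of which imposes a further constraint on the error.

**Example 1.1.** Fix $\delta$ and let $q=1$. Take one block of length $b$ and all others of length one, with $n=b^2$ and $k=\lceil b^{1/4}\rceil$. As $b\to\infty$, the results below give the following orders.

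| Quantity | Order |
|---|---|
| Noise coefficient in (1.3) | $b^{3/4}$ |
| Worst matrix, $K^+(\delta)$ | $b^{5/8}$ |
| Normalized i.i.d. Gaussian matrix, any $N\ge b$ | at least $b^{1/2}$, with probability at least $0.9$ |
| Best matrix, $K^-(\delta)$ | $(b/\ln b)^{1/2}$ |

Two known ideas enter the proofs. The lower bound adapts the constrained random walk of Lovett and Meka [13], a form of the partial colouring method of Spencer [14] and Gluskin [7]. The upper bound uses the Gaussian quotient property [7, 15]. Their usual one-scale forms account for the logarithm when the lengths are equal. For arbitrary lengths, we run the walk through all scales under a single error budget, and we construct a matrix that controls each scale separately.

Section 2 states the lemmas and Section 3 the main results. Section 4 treats Gaussian matrices and Gaussian noise, and Section 5 concludes. The proofs are in Appendices A–H.

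## 2. Terminologies and Lemmas

For a set $S$ of blocks, $h_S$ agrees with $h$ on $S$ and vanishes elsewhere. We write $h_{\max(k)}=h-h_{-\max(k)}$ and $G=A^{\mathsf T}A$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Further notation is in Table 2.1.

**Table 2.1: Symbols and notations.**

| Notation | Definition |
|---|---|
| $R$, $L(u)$ | $n-D$, $\ \ln(1+R/u)$ |
| $v_\delta(u)$ | $(1+\delta^2L(u))^{-1}$ |
| $\Lambda(\delta)$ | $\big[\sum_{i\le k}(d_i\,v_\delta(D_i))^{q/2}\big]^{1/q}$ |
| $\theta$ | the largest integer in $[1,d_1]$ with $\sum_{i\le k}\min\{d_i,\theta\}\le k\delta^{-2}$ |
| $\Gamma(\delta)$ | $\big[\sum_{i\le k}\min\{d_i,\theta\}^{q/2}\big]^{1/q}$ |
| $\Phi(\delta)$ | $\min\{\Lambda(0),\ \Lambda(\delta)+k^{1/q}/\delta\}$ |
| $\Psi(\delta)$ | $\Lambda(0)+\delta k^{1/q-1/2}\sqrt D$ |
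| $\sigma(x)$ | $k^{1/q-1/p}\Vert x_{-\max(k)}\Vert_{2,p,\mathrm w}$ |
| $M$ | $1+\big((5+\rho)/(1-\alpha p/q)\big)^{1/p}$ |

Call $v:(0,\infty)\to(0,1]$ *slow* if it is nondecreasing and
$$v(\lambda u)\le(1+\ln\lambda)v(u)\qquad(\lambda\ge1).\tag{2.1}$$
Since $L(u)\le L(\lambda u)+\ln\lambda$, the function $v_\delta$ is slow for $\delta\le1$.

The first two lemmas are known.

**Lemma 2.1** ([5, Theorem 9.26]). *Let $B\in\mathbb R^{N\times r}$, $r<N$, have independent $\mathcal N(0,1/N)$ entries, and let $t>0$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $(\sqrt r+t)/\sqrt N$ of $1$.*

**Lemma 2.2** ([7, 15]; see [9, Theorem 1 and Lemma 13]). *There is an absolute $c_0>0$ with the following property. Let $\Xi\in\mathbb R^{r\times s}$, $s\ge2r$, have independent $\mathcal N(0,1)$ entries. With probability at least $1-e^{-c_0r}$,*
$$\|\Xi^{\mathsf T}\zeta\|_\infty\ge c_0\sqrt{\ln(es/r)}\,\|\zeta\|_2\quad\text{for all }\zeta\in\mathbb R^r.$$

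The next two follow from standard decomposition and cone arguments; compare [11, Lemma 2.6].

**Lemma 2.3.** *Suppose that $\delta_{2k|\mathcal I}\le\delta<1$ and that every set of at most $k$ blocks has at most $D'$ coordinates. For $h\in\mathbb R^n$, put $Z=\|h_{\max(k)}\|_2+k^{-1/2}\|h\|_{2,1}$. Then, for $|S|\le k$,*
$$\|((G-I)h)_S\|_2\le\delta Z,\qquad \|Ah\|_2^2\le\sqrt{D'}\,\|Gh\|_\infty Z,\tag{2.2}$$
$$(1-\delta)\|h_{\max(k)}\|_2\le\min\{\sqrt2\|Ah\|_2,\sqrt{D'}\|Gh\|_\infty\}+\delta k^{-1/2}\|h\|_{2,1}.\tag{2.3}$$

**Lemma 2.4.** *Under (H), if $F(x+h)\le F(x)$, then*
$$\max\{\|h\|_{2,q},\ k^{1/q-1}\|h\|_{2,1}\}\le M\big(\|h_{\max(k)}\|_{2,q}+\sigma(x)\big).\tag{2.4}$$

The following lemma converts sums over blocks into sums over coordinates.

**Lemma 2.5.** *Let $e_1\ge\dots\ge e_k\ge1$ be integers, with $E_i=e_i+\dots+e_k$ and $E_{k+1}=0$. Define $f(u)=e_i^{q/2-1}$ for $E_{i+1}<u\le E_i$. Then $f$ is nonincreasing, and every slow $v$ satisfies*
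$$\frac14\sum_{i=1}^k(e_iv(E_i))^{q/2}\le\sum_{u=1}^{E_1}f(u)v(u)^{q/2}\le\sum_{i=1}^k(e_iv(E_i))^{q/2}.\tag{2.5}$$

The last two lemmas contain the main constructions.

**Lemma 2.6.** *Let $0<\delta\le1$ and $\delta_{2k|\mathcal I}\le\delta$. In the notation of Lemma 2.5, suppose that either*

*(a) $e_i=d_i$ and $v=v_\delta$; or*

*(b) $e_i=\min\{d_i,\theta\}$ and $v\equiv1/2$.*

*Then some $h$ supported on the first $k$ blocks satisfies*
$$\|Gh\|_\infty\le1,\qquad\|h\|_{2,q}^q\ge\frac1{2304}\sum_{i=1}^k(e_iv(E_i))^{q/2}.$$

**Lemma 2.7.** *For $0<\delta\le1/2$, there is a matrix with at most $C\delta^{-2}(D+k\ln(em/k))$ rows and $\delta_{2k|\mathcal I}\le\delta$ such that, for all $h\in\mathbb R^n$,*
$$\|h_{\max(k)}\|_{2,q}\le C\Phi(\delta)\|Gh\|_\infty+4\delta k^{1/q-1}\|h\|_{2,1}.\tag{2.6}$$

## 3. Main Results

Given (1.1) with $\|A^{\mathsf T}z\|_\infty\le\epsilon\le\varepsilon$, call $\hat x$ *admissible* if it is feasible for (1.2) and $F(\hat x)\le F(x)$. Every minimizer of (1.2) is admissible.

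We begin with a limit that applies to each individual matrix.

**Theorem 3.1.** *Let $0<\delta\le1$. Every matrix with $\delta_{2k|\mathcal I}\le\delta$ satisfies*
$$K(A)\ge\frac{\Lambda(\delta)+\Gamma(\delta)}{6000}.\tag{3.1}$$
*The bound remains true if the decoder is given the support of $x$.*

The next theorem gives the corresponding construction. It does not require $x$ to be block sparse.

**Theorem 3.2.** *Fix $\alpha,p,q,\rho$ as in (H) and $0<\delta\le1$. There is a matrix with $\delta_{2k|\mathcal I}\le\delta$ and*
$$N\le\min\{n,\ CM^2\delta^{-2}(D+k\ln(em/k))\}$$
*such that, for all weights satisfying (H), all $x\in\mathbb R^n$ and all admissible $\hat x$,*
$$\|\hat x-x\|_{2,q}\le CM^2\Phi(\delta)(\varepsilon+\epsilon)+2M\sigma(x).\tag{3.2}$$

**Remark 3.1.** For fixed $M$ and $\delta\le1/2$, this number of rows has the smallest order allowed by the B-RIP. Injectivity on the first $k$ blocks forces $N\ge D$. Keeping one column from each block and applying [5, Corollary 10.8] forces $N\ge ck\ln(em/k)$.

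When the matrix cannot be chosen, the answer is $\Psi(\delta)$.

**Theorem 3.3.** *(i) For $0<\delta\le1/2$,*
$$\Psi(\delta)/3\le K^+(\delta)\le8\Psi(\delta).$$

*(ii) Assume (H) and $\delta_{2k|\mathcal I}\le\delta<1$. Let $\hat x$ be admissible, and suppose that $h=\hat x-x$ satisfies*
$$\|h\|_{2,q}\le\beta\big(k^{1/q-1/2}\|Ah\|_2+\sigma(x)\big)\tag{3.3}$$
*for some $\beta\ge0$. Then, with $\beta'=(2+M(\beta+1))/(1-\delta)$,*
$$\|h\|_{2,q}\le M\beta'^2\,\Psi(\delta)(\varepsilon+\epsilon)+M(2\beta'+1)\sigma(x).\tag{3.4}$$
*If $\delta\le1/(4M)$, then (3.3) always holds with $\beta=6M$.*

**Remark 3.2.** Liu and Wan derive an inequality of the form (3.3) from their condition on $\delta_{tk|\mathcal I}$; see [11, (F.11) and Appendix G]. For $t\ge2$, part (ii) therefore applies in their setting. It replaces $k^{1/q}\sqrt{d_1}$ by $\Psi(\delta)$, which is at most twice as large and can be smaller by a power of $k$.

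**Corollary 3.1.** *Let $0<\delta\le1/2$.*

*(i) For every partition, $c\,\Omega\le K^-(\delta)\le C\,\Omega/\delta$.*

*(ii) If $q=2$, or $d_k\ge\delta^{-2}$, or $D\le k\delta^{-2}$, then $K^-(\delta)\asymp\Phi(\delta)$.*

*(iii) If all blocks have length $d$, then*
$$K^-(\delta)\asymp k^{1/q}\sqrt{\frac{d}{1+\delta^2\min\{d,\ln(m/k)\}}},\qquad K^+(\delta)\asymp k^{1/q}\sqrt d.\tag{3.5}$$

**Remark 3.3.** For equal lengths and fixed $\delta$, a choice of matrix can remove the factor $\sqrt d$ from (1.3) exactly when $d=O(\ln(em/k))$. On the other hand, if $\delta_{2k|\mathcal I}^2\ln(m/k)\le1$ and $\delta_{2k|\mathcal I}\le1/2$, then the full factor is necessary for that matrix. Thus a very small isometry constant rules out the improvement.

Liu and Wan also treat the blockwise noise $\|A^{\mathsf T}z\|_{2,\infty}\le\epsilon$ of [16]. Their coefficient there has order $k^{1/q}$ [11, Theorem 3.2], and this order cannot be improved by a choice of matrix.

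**Theorem 3.4.** *Define $K^{BDS}(A)$ as in (1.4), with $\|A^{\mathsf T}z\|_{2,\infty}\le1$ as the noise constraint. For every partition and every matrix with $\delta_{2k|\mathcal I}\le1/2$, we have $K^{BDS}(A)\ge k^{1/q}/3$.*

## 4. Gaussian Matrices and Gaussian Noise

### 4.1. Gaussian matrices

For equal lengths, the construction in Lemma 2.7 has only one Gaussian layer. For unequal lengths and $q<2$, a single Gaussian matrix can lose the whole logarithmic gain, as in Example 1.1.

**Proposition 4.1.** *Let $k\ge2$ and $N\ge k+\ln n$. If $A$ has independent $\mathcal N(0,1/N)$ entries, then with probability at least $0.9$,*
$$K(A)\ge c\sqrt{d_1}\,\min\Big\{1,\frac{k^{1/q-1/2}}{\sqrt{\ln n}}\Big\}.$$

The proof aligns a sign vector with an inverse Gram matrix, an idea related to the lower bound in [3].

### 4.2. Gaussian noise

The noise class in (1.4) depends on $A$, but the improvement also appears for a fixed noise distribution. Let $z\sim\mathcal N(0,s^2I)$. The columns of a matrix with $\delta_{2k|\mathcal I}\le1$ have squared norm at most $2$. A union bound therefore gives $\|A^{\mathsf T}z\|_\infty\le s\sqrt{8\ln n}$ with probability at least $1-2/n$. Take this value for both $\epsilon$ and $\varepsilon$.

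Suppose that $D\le\sqrt n$. Then $L(D_i)\ge\ln(n/D)\ge\frac12\ln n$, and $n/D\le m/k$. For fixed $M$ and $\delta$, the noise term in (3.2) is thus
$$O\Big(s\Lambda(0)+sk^{1/q}\sqrt{\ln(m/k)}\Big).$$
For $q=2$ this is $O\big(s\sqrt{D+k\ln(m/k)}\big)$, whereas (1.3) gives $O(s\sqrt{kd_1\ln n})$. On the matrix of Theorem 3.2, the entrywise constraint therefore yields the additive form of error bound familiar from the group Lasso [12].

## 5. Conclusions

For fixed $\delta\le1/2$, we have determined the order of the DS noise coefficient for both the best and the worst B-RIP matrix, for every partition and every $q\in[1,2]$. Weighted $\ell_{2,p}-\alpha\ell_{2,q}$ minimization attains the best order on a suitable matrix, and prior support information cannot lower it.

One gap remains. When $q<2$ and $d_k<\delta^{-2}<D/k$, our bounds on $K^-(\delta)$ may differ by a factor $O(1/\delta)$. We have not optimized the absolute constants.

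## Appendix A

*Proof of Lemma 2.3.* Split the blocks into consecutive groups $S_0,S_1,\dots$ of size $k$, the last possibly smaller, in decreasing order of $\|h[i]\|_2$. For $j\ge1$ we have $\|h_{S_j}\|_2\le k^{-1/2}\|h_{S_{j-1}}\|_{2,1}$, so $\sum_j\|h_{S_j}\|_2\le Z$. Also
$$\|((G-I)h_{S_j})_S\|_2\le\delta\|h_{S_j}\|_2,\qquad\langle h_{S_j},Gh\rangle\le\sqrt{D'}\|Gh\|_\infty\|h_{S_j}\|_2.$$
Summing over $j$ proves (2.2). Taking $S=S_0$ gives $\|h_{S_0}\|_2\le\|(Gh)_{S_0}\|_2+\delta Z$. Each term in the minimum in (2.3) bounds $\|(Gh)_{S_0}\|_2$, which proves (2.3). □

*Proof of Lemma 2.4.* Let $T_0$ index the $k$ largest blocks of $x$, and put $\tau=\|x_{-\max(k)}\|_{2,p,\mathrm w}$. From $F(x+h)\le F(x)$ and $\|x+h\|_{2,q,\mathrm w}^p\le\|x\|_{2,q,\mathrm w}^p+\|h\|_{2,q}^p$, the $p$-triangle inequality gives
$$\|h_{T_0^c}\|_{2,p,\mathrm w}^p\le\|h_{T_0}\|_{2,p}^p+2\tau^p+\alpha\|h\|_{2,q}^p.$$
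Since the weights equal one outside $\tilde T$,
$$\|h\|_{2,p}^p\le\|h_{T_0\cup\tilde T}\|_{2,p}^p+\|h_{T_0^c}\|_{2,p,\mathrm w}^p\le(2+\rho)\|h_{\max(k)}\|_{2,p}^p+2\tau^p+\alpha\|h\|_{2,q}^p.$$
By interpolation and Young's inequality,
$$\|h\|_{2,q}^p\le(\|h\|_{2,p}^p)^{p/q}(\|h\|_{2,\infty}^p)^{1-p/q}\le\tfrac pq\|h\|_{2,p}^p+\|h_{\max(k)}\|_{2,p}^p.$$
Hypothesis (H) gives $\alpha p/q<1$. Hence $\|h\|_{2,p}\le(M-1)\max\{\|h_{\max(k)}\|_{2,p},\tau\}$, and Hölder's inequality yields
$$k^{1/q-1/p}\|h\|_{2,p}\le(M-1)\big(\|h_{\max(k)}\|_{2,q}+\sigma(x)\big).$$
For $r\in\{1,q\}$ we have $\|h_{-\max(k)}\|_{2,r}\le k^{1/r-1/p}\|h\|_{2,p}$. Therefore
$$k^{1/q-1/r}\|h\|_{2,r}\le\|h_{\max(k)}\|_{2,q}+k^{1/q-1/p}\|h\|_{2,p},$$
and (2.4) follows. □

## Appendix B

*Proof of Lemma 2.5.* As $u$ increases, the corresponding $e_i$ does not decrease, so $f$ is nonincreasing. The upper bound follows from $v(u)\le v(E_i)$ on $(E_{i+1},E_i]$. At least half of the integers in this interval satisfy $u\ge E_i/2$. For these, (2.1) gives $v(u)\ge v(E_i)/2$, which proves the lower bound. □

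*Proof of Lemma 2.6.* Choose $e_i$ coordinates in block $i$ and label them $E_{i+1}+1,\dots,E_i$. We work with vectors supported on these coordinates.

Define $0=u_0<u_1=1<\dots<u_r=E_1$ by $u_{g-1}=\lfloor u_g/2\rfloor$. Put $J_g=\{u_{g-1}+1,\dots,u_g\}$ and $v_g=v(u_g)$, so that $|J_g|\ge u_g/2$. Consider the constraints
$$|(Gh)_j|\le1\quad(1\le j\le n),\qquad|h_u|\le\sqrt{v_g}\quad(u\in J_g,\ 1\le g\le r).\tag{B.1}$$

**Step 1: the walk.** Let $a=1/24$. Start at $h=0$ and run stages $g=1,\dots,r$ in order, with stage $g$ lasting time $av_g$. During stage $g$, let $dh=\Pi\,dW$. Here $W$ is a standard Brownian motion, and $\Pi$ is the orthogonal projection onto the vectors supported on $J_g$ that are orthogonal to the normals of all currently tight constraints.

A tight constraint stays tight. Thus $\Pi$ changes only finitely many times, the process is well defined, and (B.1) always holds. For a fixed vector $b$, the process $\langle b,h\rangle$ is a continuous martingale. Since $v_1\le\dots\le v_r$, its quadratic variation at the end of stage $g$ is at most
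$$av_g\sum_{u\le u_g}b_u^2.\tag{B.2}$$

**Step 2: the tight constraints at the end of stage $g$.** Three kinds of constraint can restrict motion on $J_g$.

*Coordinate constraints on $J_g$.* By (B.2) and Chebyshev's inequality, each is tight with probability at most $a$. Their expected number is at most $au_g$.

*Rows of $G$ in the first $k$ blocks.* The principal submatrix of $G$ on these blocks has norm at most $2$. Hence $\sum_j\sum_{u\le u_g}G_{ju}^2\le4u_g$, where $j$ runs over these rows. By (B.2) and Chebyshev's inequality, the expected number of tight ones is at most $4au_g$.

*The other $R$ rows.* In case (a), the B-RIP shows that each such row, restricted to the first $k$ blocks, has norm at most $\delta$. By (B.2) and the exponential inequality for continuous martingales, it is tight with probability at most
$$2\exp\Big(-\frac1{2av_g\delta^2}\Big)=2\exp\big(-12\delta^{-2}-12L(u_g)\big)\le2e^{-12}e^{-L(u_g)}.$$
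Since $Re^{-L(u_g)}\le u_g$, the expected number of tight ones is at most $au_g$.

In case (b), let $\nu$ be the number of these rows that are tight. Any $\min\{\nu,k\}$ of them lie in at most $k$ blocks outside the support of $h$. The B-RIP and (B.1) give
$$\min\{\nu,k\}\le\delta^2\|h\|_2^2\le\delta^2E_1/2<k.$$
Thus $\nu\le\|h\|_2^2$, and (B.2) again gives $\mathbb E\nu\le au_g$.

In both cases, the expected total is at most $6au_g=u_g/4$. Therefore $\mathbb E\operatorname{rank}\Pi\ge u_g/4$ throughout stage $g$. The coordinates in $J_g$ move only during that stage, so Itô's isometry shows that the final vector satisfies
$$\mathbb E\sum_{u\in J_g}h_u^2\ge\frac{u_gv_g}{96}.\tag{B.3}$$

**Step 3: the mixed norm.** Concavity of $t\mapsto t^{q/2}$ gives $\|h\|_{2,q}^q\ge\sum_uf(u)|h_u|^q$. On $J_g$ we have $f(u)\ge f(u_g)$ and $|h_u|^q\ge v_g^{q/2-1}h_u^2$. By (B.3),
$$\mathbb E\|h\|_{2,q}^q\ge\frac1{96}\sum_{g=1}^ru_gf(u_g)v_g^{q/2}.$$
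For $1\le g<r$ we have $u_{g+1}\le3u_g$. Hence $|J_{g+1}|\le2u_g$ and $v_{g+1}\le(1+\ln3)v_g$, while $f\le f(u_g)$ on $J_{g+1}$. Including $J_1=\{1\}$, we obtain
$$\sum_uf(u)v(u)^{q/2}\le6\sum_{g=1}^ru_gf(u_g)v_g^{q/2}.$$
Lemma 2.5 now gives the claimed bound in expectation, since $96\cdot6\cdot4=2304$. Some outcome of the walk therefore satisfies it. □

## Appendix C

*Proof of Lemma 2.7.* Write $v=v_\delta$, $\ell=\ln(em/k)$, $\eta=\|Gh\|_\infty$ and $\Phi_1=\Lambda(\delta)+k^{1/q}/\delta$.

**Step 1: the scales.** Put $Q_g=4^g(kd_k+\lceil k\ell\rceil)$ for $g\ge0$. Partition the first $k$ blocks into
$$I_0=\{i:D_i\le Q_0\},\qquad I_g=\{i:Q_{g-1}<D_i\le Q_g\}\quad(g\ge1).$$
The blocks in $I_g$ have at most $Q_g$ coordinates in total. We use only the levels up to the one containing block $1$, so $Q_g\le C(D+k\ell)$. We claim that
$$k^{1/q-1/2}\sqrt{Q_0v(Q_0)}\le6\Phi_1,\tag{C.1}$$
$$\sum_{g\ge1,\ I_g\ne\emptyset}|I_g|^{1-q/2}(Q_gv(Q_g))^{q/2}\le32\Lambda(\delta)^q.\tag{C.2}$$

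Suppose first that $d_k\le\ell$. Then $Q_0\le3k\ell$. Since $R\ge m-k$,
$$1+L(Q_0)\ge\max\{1,\ell-\ln(3\ell)\}\ge\ell/4.$$
Thus $Q_0v(Q_0)\le12k\delta^{-2}$, which gives (C.1).

If $d_k>\ell$, then $Q_0\le3kd_k$. For $i\le\lceil k/2\rceil$ we have $D_i\ge Q_0/6$, so $d_iv(D_i)\ge Q_0v(Q_0)/(9k)$ by (2.1). Summing the $q/2$-th powers over these $i$ gives (C.1) again.

For (C.2), let $f$ be as in Lemma 2.5 with $e_i=d_i$, and let $i$ be the largest index in $I_g$. Then $|I_g|\le Q_g/d_i$. Also $f(u)\ge d_i^{q/2-1}$ for $u\le Q_{g-1}<D_i$. By (2.1), the $g$-th term of (C.2) is at most
$$Q_gd_i^{q/2-1}v(Q_g)^{q/2}\le32\sum_{Q_{g-1}/2<u\le Q_{g-1}}f(u)v(u)^{q/2}.$$
These ranges of $u$ are disjoint, so (2.5) proves (C.2).

**Step 2: the Gaussian layers.** Let $b_1\ge324$ be a sufficiently large absolute constant, and put $N_g=4^g\lceil b_1\delta^{-2}Q_0\rceil$. Take independent matrices $B_g\in\mathbb R^{N_g\times n}$ with independent $\mathcal N(0,1/N_g)$ entries.

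Any $2k$ blocks from $I_g\cup\{k+1,\dots,m\}$ have at most $3Q_g$ coordinates. At most $\binom mk^2\le e^{2Q_g}$ such sets need to be checked. Apply Lemma 2.1 with $t=4\sqrt{Q_g}$, for which the deviation of the singular values is at most $\delta/3$. Except with probability $2e^{-6Q_g}$,
$$B_g\text{ restricted to }I_g\cup\{k+1,\dots,m\}\text{ has isometry constant of order $2k$ at most }\delta.\tag{C.3}$$

**Step 3: a simple design.** Take the direct sum of the identity on the first $k$ blocks and $B_0$ on the remaining blocks, if there are any. Applying (2.3) to the second summand, with $D'=kd_k$, gives
$$\|h_{\max(k)}\|_{2,q}\le3\Lambda(0)\eta+2\delta k^{1/q-1}\|h\|_{2,1}.$$
This proves the lemma whenever $\Lambda(0)\le C\Phi_1$.

Put $b_2=2\ln(4b_1)+2$, and call level $g$ *active* if $\delta^2L(Q_g)\ge b_2$. The active levels form an initial segment. Let $I_*$ be the union of the inactive $I_g$ with $g\ge1$. For $i\in I_*$, (2.1) gives $v(D_i)\ge1/(3(1+b_2))$. Hence
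$$\Big(\sum_{i\in I_*}d_i^{q/2}\Big)^{1/q}\le C\Lambda(\delta).\tag{C.4}$$
If level $0$ is inactive, then (C.1) gives
$$\Big(\sum_{i\in I_0}d_i^{q/2}\Big)^{1/q}\le k^{1/q-1/2}\sqrt{Q_0}\le C\Phi_1,$$
so the simple design suffices. We may therefore assume that the active levels are $0,\dots,\gamma$ and that $\Phi(\delta)=\Phi_1$.

**Step 4: the layered design.** At an active level, $R/Q_g\ge e^{L(Q_g)}/2$ and $N_g\le2b_1\delta^{-2}Q_g$. By the choice of $b_2$,
$$\ln(R/N_g)\ge L(Q_g)-\ln(4b_1\delta^{-2})\ge L(Q_g)/2.\tag{C.5}$$
In particular, $R\ge16N_g$.

Partition $\{k+1,\dots,m\}$ into $U_0,\dots,U_\gamma$ so that $U_g$ has at least $\sqrt{RN_g}$ coordinates. A greedy choice works, because each block has length at most $d_k\le\sqrt{RN_g}$ and
$$\sum_{g\le\gamma}2\sqrt{RN_g}\le4\sqrt{RN_\gamma}\le R.$$

Define diagonal matrices, constant on each block, as follows.

- $\Theta_0$ equals $1$ on $I_0\cup U_0$, equals $2^{-1/2}$ on $U_1\cup\dots\cup U_\gamma$, and vanishes elsewhere.
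- For $1\le g\le\gamma$, $\Theta_g$ equals $1$ on $I_g$, equals $2^{-1/2}$ on $U_g$, and vanishes elsewhere.

Set
$$Ah=\big(B_0\Theta_0h,\ \dots,\ B_\gamma\Theta_\gamma h,\ (h[i])_{i\in I_*}\big).$$
Since $\sum_g\|\Theta_gh\|_2^2+\|h_{I_*}\|_2^2=\|h\|_2^2$, (C.3) gives $\delta_{2k|\mathcal I}\le\delta$. The number of rows is at most $D+\sum_gN_g\le C\delta^{-2}(D+k\ell)$.

**Step 5: the DS constraint controls each layer.** Put $\zeta_g=B_g\Theta_gh$. On $U_0$, the vector $Gh$ equals $B_0^{\mathsf T}\zeta_0$. On $U_g$ with $g\ge1$, it equals
$$2^{-1/2}\,\Xi_g^{\mathsf T}\begin{pmatrix}\zeta_0/\sqrt{N_0}\\ \zeta_g/\sqrt{N_g}\end{pmatrix},$$
where $\Xi_g$ stacks the $U_g$-columns of $\sqrt{N_0}B_0$ and $\sqrt{N_g}B_g$. This is a standard Gaussian matrix with between $N_g$ and $2N_g$ rows and at least $\sqrt{RN_g}\ge4N_g$ columns.

Apply Lemma 2.2 to each $\Xi_g$ and to the $U_0$-columns of $\sqrt{N_0}B_0$. By (C.5), simultaneously for all $h$,
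$$\|\zeta_g\|_2\le C\sqrt{N_g/L(Q_g)}\,\eta\le C\sqrt{Q_gv(Q_g)}\,\eta\qquad(0\le g\le\gamma).\tag{C.6}$$
The total failure probability in (C.3) and (C.6) is at most $\sum_g(2e^{-6Q_g}+e^{-c_0N_g})$, which is below $1/2$ for large $b_1$. Fix a successful outcome.

Applying (2.3) to $B_g$ and $\Theta_gh$ gives
$$a_g:=\|(\Theta_gh)_{\max(k)}\|_2\le C\sqrt{Q_gv(Q_g)}\,\eta+2\delta k^{-1/2}\|\Theta_gh\|_{2,1}.$$
Let $S$ index the $k$ largest blocks of $h$, and put $V=I_0\cup\{k+1,\dots,m\}$. Then
$$\|h_{S\cap V}\|_{2,q}\le\sqrt2k^{1/q-1/2}a_0,\qquad\|h_{I_g}\|_{2,q}\le|I_g|^{1/q-1/2}a_g$$
for each nonempty $I_g$ with $1\le g\le\gamma$. On $I_*$ we have $Gh=h$, so (C.4) gives $\|h_{I_*}\|_{2,q}\le C\Lambda(\delta)\eta$.

Combine these bounds by Minkowski's inequality in $\ell_q$. By (C.1) and (C.2), the terms containing $\eta$ contribute at most $C\Phi_1\eta$. The others contribute at most
$$2\sqrt2\,\delta k^{1/q-1}\sum_g\|\Theta_gh\|_{2,1}\le4\delta k^{1/q-1}\|h\|_{2,1}.$$
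This proves (2.6). □

## Appendix D

*Proof of Theorem 3.1.* Let $h$ be block $k$-sparse with $\|Gh\|_\infty\le1$. The pairs $(x,z)=(h,-Ah)$ and $(-h,Ah)$ are both allowed in (1.4). They have the same support and both give $y=0$. Every decoder errs by at least $\|h\|_{2,q}$ on one of them, so
$$K(A)\ge\|h\|_{2,q}.\tag{D.1}$$
The two cases of Lemma 2.6 give $\Lambda(\delta)\le2304K(A)$ and $\Gamma(\delta)\le2304\sqrt2K(A)$. Adding these proves (3.1). □

*Proof of Theorem 3.2.* Apply Lemma 2.7 with $\delta'=\delta/(8M)$, noting that $\Phi(\delta')\le8M\Phi(\delta)$. Its conclusions depend only on $G$, so we may also take $N\le n$.

For admissible $\hat x$, the vector $h=\hat x-x$ satisfies $\|Gh\|_\infty\le\varepsilon+\epsilon$. Put $X=\|h_{\max(k)}\|_{2,q}$. By (2.6) and (2.4),
$$X\le CM\Phi(\delta)(\varepsilon+\epsilon)+\tfrac12(X+\sigma(x)).$$
Solving for $X$ and using (2.4) again proves (3.2). □

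## Appendix E

*Proof of Theorem 3.3.* (i) For the upper bound, let the decoder return any block $k$-sparse $\hat x$ with $\|A^{\mathsf T}(y-A\hat x)\|_\infty\le1$. The error $h$ has block support $S$ with $|S|\le2k$, and $\|Gh\|_\infty\le2$. Thus
$$\|(Gh)_S\|_2\le2\sqrt{2D},\qquad\|(Gh)_S\|_{2,q}\le4\Lambda(0),\qquad\|h-(Gh)_S\|_2\le\delta\|h\|_2.$$
It follows that $\|h\|_2\le4\sqrt{2D}$ and
$$\|h\|_{2,q}\le4\Lambda(0)+(2k)^{1/q-1/2}\delta\|h\|_2\le8\Psi(\delta).$$

For the lower bound, work in the first $k$ blocks. Let $\mathbf 1$ be the all-ones vector, and let $\xi$ be the unit vector whose entries in block $i$ equal $(kd_i)^{-1/2}$. Choose a symmetric orthogonal matrix $H$ with $H\mathbf 1=\sqrt D\,\xi$, either a reflection or the identity. Put
$$A=(I+\tfrac\delta2H)^{-1/2}\oplus I_R.$$
All eigenvalues of $G$ lie in $[1-\delta,1+\delta]$. The vector $h=\mathbf 1+\frac\delta2\sqrt D\,\xi$, extended by zero, has $\|Gh\|_\infty=1$. For $i\le k$,
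$$\|h[i]\|_2=\sqrt{d_i}+\tfrac\delta2\sqrt{D/k}.$$
By (D.1), $K(A)\ge\max\{\Lambda(0),\frac\delta2k^{1/q-1/2}\sqrt D\}\ge\Psi(\delta)/3$.

(ii) Put $\eta=\varepsilon+\epsilon$ and $Y=k^{1/2-1/q}\sigma(x)$, and let $Z$ be as in Lemma 2.3. By (2.4) and (3.3),
$$k^{-1/2}\|h\|_{2,1}\le M(\beta+1)(\|Ah\|_2+Y).$$
By (2.3), $(1-\delta)Z\le\sqrt2\|Ah\|_2+k^{-1/2}\|h\|_{2,1}$. Together with (2.2), these give
$$Z\le\beta'(\|Ah\|_2+Y)\le\tfrac12\beta'^2\sqrt D\,\eta+\tfrac12Z+\beta'Y.$$
Hence $Z\le\beta'^2\sqrt D\,\eta+2\beta'Y$. The first inequality in (2.2) now yields
$$\|h_{\max(k)}\|_{2,q}\le\Lambda(0)\eta+\delta k^{1/q-1/2}Z\le\beta'^2\Psi(\delta)\eta+2\beta'\sigma(x),$$
and (2.4) gives (3.4).

Finally, suppose that $\delta\le1/(4M)$, and put $X=\|h_{\max(k)}\|_{2,q}$. By (2.3) and (2.4),
$$X\le3k^{1/q-1/2}\|Ah\|_2+\tfrac12(X+\sigma(x)).$$
Another use of (2.4) gives (3.3) with $\beta=6M$. □

## Appendix F

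*Proof of Corollary 3.1.* Use Theorem 3.2 with $\alpha=0$, $p=1$ and $\rho=0$. Then $M=6$ and minimizers exist. Together with Theorem 3.1, this gives
$$c(\Lambda(\delta)+\Gamma(\delta))\le K^-(\delta)\le C\Phi(\delta).$$

Part (i) follows from $\Omega\asymp\Lambda(1)+k^{1/q}$, $\Gamma(\delta)\ge k^{1/q}$ and $\Lambda(1)\le\Lambda(\delta)\le\Lambda(1)/\delta$.

For (ii), it suffices to show that $\min\{\Lambda(0),k^{1/q}/\delta\}\le\sqrt2\,\Gamma(\delta)$.

- If $D\le k\delta^{-2}$, then $\Gamma(\delta)=\Lambda(0)$.
- If $d_k\ge\delta^{-2}$, then $\min\{d_i,\theta\}\ge\lfloor\delta^{-2}\rfloor\ge\delta^{-2}/2$ for all $i\le k$.
- If $q=2$ and $D>k\delta^{-2}$, then maximality of $\theta$ gives $2\Gamma(\delta)^2\ge\sum_{i\le k}\min\{d_i,\theta+1\}>k\delta^{-2}$.

For equal lengths, one of the first two cases applies. Moreover, $L(D)=\ln(m/k)$, and $D_i\ge D/2$ for at least half of the indices. Hence
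$$\Lambda(\delta)\asymp k^{1/q}\sqrt{\frac d{1+\delta^2\ln(m/k)}},\qquad\Gamma(\delta)\asymp k^{1/q}\sqrt{\frac d{1+\delta^2d}}.$$
These estimates and Theorem 3.3(i) prove (iii). □

## Appendix G

*Proof of Theorem 3.4.* Let $G_0$ be the principal submatrix of $G$ on the first $k$ blocks. Let $V$ be spanned by $d_k$ coordinates from each of them. For $\xi\in V$, let $h(\xi)=G_0^{-1}\xi$, extended by zero. Then $Gh(\xi)$ agrees with $\xi$ on the first $k$ blocks.

Choose an extreme point $\xi$ of the compact convex set $\{\xi\in V:\|Gh(\xi)\|_{2,\infty}\le1\}$, and put $h=h(\xi)$. Each map $\xi'\mapsto(Gh(\xi'))[j]$ has rank at most $d_k$ on $V$, while $\dim V=kd_k$. If fewer than $k$ blocks of $Gh$ had norm one, the corresponding maps would have a common nonzero null vector. Small moves in both directions along it would contradict extremality.

So there is a set $S$ of $k$ blocks of $Gh$ with norm one. Splitting $S$ at index $k$ and using $\|h\|_2\le2\|\xi\|_2$, we get
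$$k=\|(Gh)_S\|_2^2\le\|\xi\|_2^2+\tfrac14\|h\|_2^2\le2\|\xi\|_2^2.$$
Since $\|\xi\|_{2,\infty}\le1$,
$$k^{1-1/q}\|h\|_{2,q}\ge\|h\|_{2,1}\ge\langle h,\xi\rangle\ge\tfrac23\|\xi\|_2^2\ge k/3.$$
The two-point argument for (D.1) completes the proof. □

## Appendix H

*Proof of Proposition 4.1.* Let $A_1$ contain the columns of block $1$, and let $A_2$ contain one column from each of blocks $2,\dots,k$. Almost surely $A_2$ has full column rank. Let $P$ be the orthogonal projection onto its range, and put
$$\zeta=A_2(A_2^{\mathsf T}A_2)^{-1}\mathbf 1,\qquad h_1=\operatorname{sgn}(A_1^{\mathsf T}\zeta),\qquad h_2=-(A_2^{\mathsf T}A_2)^{-1}A_2^{\mathsf T}A_1h_1.$$
Place $h_1$ and $h_2$ on the corresponding coordinates to form a block $k$-sparse vector $h$. Then $Ah=(I-P)A_1h_1$ and $\|h_2\|_1\ge|\langle\mathbf 1,h_2\rangle|=\|A_1^{\mathsf T}\zeta\|_1$.

Given $A_2$, the entries of $A_1^{\mathsf T}\zeta$ are independent $\mathcal N(0,\|\zeta\|_2^2/N)$ variables. For suitable constants, each of the events
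$$\|A_2\|\le C,\qquad\|A_1^{\mathsf T}\zeta\|_1\ge c\,d_1\|\zeta\|_2/\sqrt N$$
has probability at least $0.98$. The second follows from Markov's inequality applied to the number of small entries. Since $A_2^{\mathsf T}\zeta=\mathbf 1$, the first gives $\|\zeta\|_2\ge c\sqrt k$. With $\tau=\sqrt{d_1/N}$, we obtain
$$\|h\|_{2,q}\ge\max\{\sqrt{d_1},\ k^{1/q-1}\|h_2\|_1\}\ge c\sqrt{d_1}\,(1+k^{1/q-1/2}\tau).\tag{H.1}$$

Now condition on $A_2$ and $PA_1$, which fixes $h_1$. For the columns $a_j$ outside $A_2$, the vectors $\tilde a_j=(I-P)a_j$ are independent with distribution $\mathcal N(0,(I-P)/N)$. Write $Ah=s_j\tilde a_j+\zeta^{(j)}$, where $s_j\in\{0,\pm1\}$ is the $j$-th coordinate of $h$. Then $\zeta^{(j)}$ is Gaussian and independent of $\tilde a_j$.

Since $N\ge\ln n$, Gaussian tail bounds and a union bound show that each of the following holds for all these $j$ with probability at least $0.98$:
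$$\|\tilde a_j\|_2\le C,\qquad\|\zeta^{(j)}\|_2\le C\sqrt{d_1},\qquad|\langle\tilde a_j,\zeta^{(j)}\rangle|\le C\|\zeta^{(j)}\|_2\sqrt{\frac{\ln n}N}.$$
For these $j$ we have $(Gh)_j=\langle\tilde a_j,Ah\rangle$, and $Gh$ vanishes on the coordinates of $A_2$. Hence
$$\|Gh\|_\infty\le C(1+\tau\sqrt{\ln n}).\tag{H.2}$$
Both (H.1) and (H.2) hold with probability at least $0.9$. Rescale $h$ and apply (D.1), using $(1+a\tau)/(1+b\tau)\ge\min\{1,a/b\}$ for $a,b>0$. □
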